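# Nearly Tight Black-Box Bounds for Separable Sparse Logistic Regression with Normalized Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse logistic regression is often applied to linearly separable data, where the optimal loss is tiny and an additive error bound says little. The Lassplore algorithm of Liu, Chen and Ye solves the ℓ₁-ball constrained problem using only values and gradients of the loss. In this paper, we determine, up to logarithmic factors, how many such evaluations are needed when the samples have Euclidean norm at most one. For data with ℓ₁-margin γ, we prove that finding a separating hyperplane takes Ω(γ^{-1/2}) queries in the worst case, even for randomized methods that may multiply the data matrix and its transpose by arbitrary vectors. We then give a deterministic method that uses Õ(γ^{-1/2}) evaluations of the loss and its gradient. The best earlier bound that we know is Õ(γ^{-2/3}). More generally, whether or not the data are separable, the method reaches relative error ε ≤ 1 on an ℓ_p-ball of radius z ≥ 1, with 1 ≤ p ≤ 2, in Õ((z²/ε)^{p/(2p+2)}) evaluations, and this exponent is optimal. Here Õ hides powers of the logarithms of the sample size, the dimension, and the displayed parameters. We count queries, not arithmetic operations.

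**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Logistic regression, ℓ₁-ball constraint, separable data, oracle complexity, lower bound, line search

## 1. INTRODUCTION

Logistic regression with an ℓ₁-ball constraint is a standard classifier for high-dimensional data. Liu, Chen and Ye [7] treat its loss as a first-order black box and apply Nesterov's method with an adaptive line search. For normalized samples and radius z, their analysis gives additive error O(z²/N²) after N iterations. Their convergence experiments use a large radius and far more features than samples. Such data are typically separable, and the natural goal is then a small *relative* error. With m samples, the average loss certifies a separating hyperplane only when it falls below (log 2)/m. An additive bound that decays polynomially in N reaches this level only after a number of iterations polynomial in m.

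Several methods avoid this dependence on m. For Euclidean margin γ, gradient descent with large adaptive steps separates the data in O(γ^{-2}) iterations [15], and accelerated methods need Õ(γ^{-1}) [3, 13]. Karmarkar, O'Carroll and Sidford [4] need only Õ(γ^{-2/3}) matrix-vector products, but their algorithm leaves the black box and uses the data matrix directly. On the ℓ₁-ball, smooth convex functions are now known to admit the additive rate Õ(z²/N³) [8, 10, 11]. Applied to a softmax of the margins, this again gives Õ(γ^{-2/3}). As for lower bounds, Ouyang and Squires [12] construct hard logistic regression data for additive error. In the Euclidean separable case, lower bounds with exponent 2/3 are known for methods confined to the span of their gradients [15] and for deterministic matrix-vector methods [5].

In this paper, we show that the right exponent on the ℓ₁-ball is 1/2. Specifically, we construct separable data on which every randomized matrix-vector method needs Ω(γ^{-1/2}) queries, and we match this bound, up to logarithms, inside the black-box model of [7]. The same proofs give the exponent p/(p+1) for the ℓ_p-margin, 1 ≤ p ≤ 2. For p = 2 they show that the loss and its gradient already suffice for the exponent of [4].

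The obstacle to the upper bound is that the samples which carry the loss change as the iterates move. Divided by the loss, the Hessian has trace at most one at each point, but in general no matrix of small trace dominates it at all points. We remove this obstacle with one extra line search, directed at an earlier iterate that is chosen by the binary expansion of the iteration count.

**Organization:** Section 2 states the problem and the two oracles. Section 3 presents the lower bound. Section 4 develops the line search scheme, Section 5 derives the matching upper bound, and Section 6 concludes. All proofs are in the Appendix.

## 2. SEPARABLE SPARSE LOGISTIC REGRESSION

Let $a_1,\dots,a_m\in\mathbb R^n$ be the samples multiplied by their labels, and let $A$ have these rows. Throughout, $\|\cdot\|$ is the Euclidean norm, and we assume that $\|a_i\|\le1$. The average logistic loss is

$$f(x)=\frac1m\sum_{i=1}^m\varphi(\langle a_i,x\rangle),\qquad \varphi(t)=\log(1+e^{-t}).\tag{1}$$

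A vector $x$ *separates* the data if $\langle a_i,x\rangle>0$ for all $i$. The *ℓ_p-margin* of the data is $\max_{\|x\|_p\le1}\min_i\langle a_i,x\rangle$.

### 2.1 ℓ_p-Ball Constrained Logistic Regression

Fix $p\in[1,2]$ and $z\ge1$, and let $G$ be a known nonempty closed convex subset of $\{x:\|x\|_p\le z\}$. Let $x^*$ minimize $f$ on $G$, and write $f^*=f(x^*)$. A point $x\in G$ has *relative error* $\varepsilon$ if

$$f(x)\le(1+\varepsilon)f^*.\tag{2}$$

Problem (5) of [7] has weights $w$ with $\|w\|_1\le z$ and a free intercept $c$. The intercept changes neither of our bounds.

For the upper bound, suppose that both labels occur. The derivative of the loss in $c$ is positive for $c>z+\log m$ and negative for $c<-z-\log m$. We may therefore append a constant feature, rescale by $\sqrt2$, and take $G$ inside an ℓ₁-ball of radius $\sqrt2(2z+\log m)$.

For the lower bound, include each $a_i$ with label $+1$ and each $-a_i$ with label $-1$. By symmetry and convexity, replacing $c$ by zero never increases the loss, and it preserves separation.

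### 2.2 Oracles and Properties of the Loss

A *black-box query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *matrix-vector query* returns $Ax$ or $A^Ty$ for a vector of the method's choice. Two matrix-vector queries simulate one black-box query. We prove the lower bound for matrix-vector queries and the upper bound for black-box queries.

Define the linearization of $f$, its Bregman divergence, and the sample weights by

$$f_y(x)=f(y)+\langle\nabla f(y),x-y\rangle,\qquad D(x,y)=f(x)-f_y(x),\qquad q_i(x)=\frac{|\varphi'(\langle a_i,x\rangle)|}{m}.$$

We use the following standard facts.

**LEMMA 1.** *For all $x,y,d\in\mathbb R^n$:*

*(a) $\sum_iq_i(x)\le f(x)$, and $\nabla^2f(x+d)\preceq e^{\|d\|}\sum_iq_i(x)a_ia_i^T$.*

*(b) $\sum_i\big(\sqrt{q_i(x)}-\sqrt{q_i(y)}\big)^2\le D(x,y)$.*

*(c) The function $\psi=-\log\varphi$ is convex, with $0<\psi'\le1$ and $\psi'(0)>2/3$.*

## 3. THE LOWER BOUND

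### 3.1 The Hard Data Sets

Let $W$ be an $(n-1)\times n$ matrix of independent standard Gaussians, with rows $g_i$. For a parameter $\eta\in(0,1]$, take the $2(n-1)$ samples

$$a_i^{\pm}=\frac{\eta e_1\pm g_i}{3\sqrt n},\qquad i=1,\dots,n-1.\tag{3}$$

Pairs of nearly opposite samples also underlie the deterministic construction in [5]. A null vector of $W$ with positive first coordinate separates these data. The next lemma shows that a method with few queries cannot come close to finding such a vector.

**LEMMA 2.** *Let $n$ be sufficiently large. Suppose that a randomized method makes at most $n/100$ products with $W$ or $W^T$ and outputs $x\in\mathbb R^n$. With probability at least $0.8$, there is a unit vector $\nu$ such that*

$$\|\nu\|_\infty\le3\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad\langle\nu,Wx\rangle\ge\frac{|x_1|}{10}.\tag{4}$$

The proof shows that the method can hardly tell $W$ from a square Gaussian matrix, for which (4) is likely to hold for all $x$ at once. It uses the fact that the unqueried part of a Gaussian matrix stays Gaussian, as do the lower bounds for rank testing and linear systems in [1, 2, 14].

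### 3.2 The Number of Queries

**THEOREM 1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $p\in[1,2]$, and consider any randomized method that makes at most $n/100$ matrix-vector queries to $2(n-1)$ samples of norm at most one in $\mathbb R^n$.*

*(i) On some data set with ℓ_p-margin at least $1/(300\,n^{1+1/p})$, the output fails to separate the data with probability at least $2/3$.*

*(ii) Let $0<\varepsilon\le1$ and $z\ge2700\,n^{1+1/p}\sqrt{\varepsilon\log n}$. On some separable data set, the output $x$ satisfies $f(x)>(1+\varepsilon)\min_{\|u\|_p\le z}f(u)$ with probability at least $2/3$.*

Solving for $n$, separation at a small margin $\gamma$ needs $\Omega(\gamma^{-p/(p+1)})$ queries. When $z^2/\varepsilon$ is large, relative error $\varepsilon$ needs

$$\Omega\left(\Big(\frac{z^2/\varepsilon}{\log(z^2/\varepsilon)}\Big)^{p/(2p+2)}\right)\tag{5}$$

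queries. Neither the queries nor the output have to be feasible. In particular, these bounds cover Lassplore with any line search and any momentum rule.

## 4. A DYADIC LINE SEARCH SCHEME

In this section, we describe one *stage* of our method. Given $x_0\in G$ and $\delta\in(0,1/4]$, a stage either lowers the loss by $\delta f(x_0)$ or ends within $\delta f(x_0)$ of the optimum.

The stage has the form of an accelerated level method [6]. As in [8], it makes a descent step only when a center of the current localization set is close to the new level cut. Learning curvature from failed steps appears in [4, 11], and [4] also ties iterates to earlier ones in a dyadic pattern. That algorithm controls the sample weights directly. A black-box method cannot even observe them, so we control them through line searches.

### 4.1 The Localization Measure

For an integer $N\ge2$, set

$$\kappa=1+\lfloor\log_2 4N\rfloor,\qquad r=\frac{N\sqrt\delta}{15\kappa},\qquad\sigma=\frac r{\sqrt{2\log40N}},\qquad h=\sqrt{2\log2n}.$$

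We take the smallest $N\ge2$ for which

$$(h+1)(z/\sigma)^p\le N.\tag{6}$$

This condition asks that $N^{1+p}$ exceed $(z/\sqrt\delta)^p$ by a factor of order $h\log^{3p/2}N$. Hence

$$N=O\big((z^2/\delta)^{p/(2p+2)}\log^2(4nz/\delta)\big).\tag{7}$$

Let $H(t)=\min_s\{(t-s)^2/2+h|s|\}$ be the Huber function, which serves as a regularizer in [11]. Let $\pi$ be the probability measure on $\mathbb R^n$ whose density at $w$ is proportional to $\exp(-\sum_jH(w_j/\sigma))$. This density is log-concave. We use Grünbaum's inequality in the following form [9]: *under a log-concave probability density, every half-space that contains the centroid has probability at least $1/e$.*

### 4.2 The Algorithm

Write $\|d\|_B^2=d^TBd$, and call the projection in this norm the $B$-projection. For an integer $k\ge1$, let $k'$ be $k$ minus the largest power of two that divides $k$.

**Algorithm 1** One Stage

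**Input:** $G$, $x_0\in G$, $\delta\in(0,1/4]$

Set $f_0=f(x_0)$, $\Delta=\delta f_0$, $\theta=\Delta/N$, $K=\mathbb R^n$, $B=r^{-2}I$ and $k=0$. Perform the following iteration $20N$ times, and then return $x_k$.

1. Let $v$ be the centroid of $\pi$ restricted to $K$, and let $\bar v$ be the $B$-projection of $v$ onto $G$.
2. Find $\alpha\in(0,1/N]$ such that the *search point* $y=x_k+\alpha(\bar v-x_k)$ satisfies
$$\theta\le D(x_k,y)+\alpha\Delta\le2\theta.\tag{8}$$
3. Set $S=\{u\in G:f_y(u)\le f(x_k)-\Delta\}$. If $S$ is empty, return $x_k$.
4. Let $u$ be the $B$-projection of $v$ onto $S$, and set $x^+=x_k+\alpha(u-x_k)$.
5. *(Cut.)* If $\|u-v\|_B\ge1$, replace $K$ by $K\cap\{w:\langle B(u-v),w-v\rangle\ge0\}$.
6. *(Curvature step.)* Otherwise, if $f(x^+)>f(x_k)-\theta/4$, replace $B$ by $B+\xi\xi^T$, where
$$s=\nabla f(x^+)-\nabla f(y),\qquad\xi=\frac s{N\langle s,x^+-y\rangle}.$$
7. *(Descent step.)* Otherwise, increase $k$ by one, and find $x_k$ on the segment from $x^+$ to $x_{k'}$ such that
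$$f(x_k)\le f(x^+),\qquad\langle\nabla f(x_k),x_{k'}-x_k\rangle\ge-\theta.\tag{9}$$
If $k=4N$, return $x_k$.

We first check that the two line searches are cheap.

**LEMMA 3.** *Points that satisfy (8) and (9) exist, and bisection finds each of them with $O(\log(Nz/\delta))$ black-box queries.*

The purpose of the line searches is the next lemma. The total weight $\sum_iq_i$ at a single iterate is at most $f_0$. If each sample is given the largest weight that it has at any search point, the total grows only by a logarithmic factor. The proof is the dyadic argument of the Rademacher–Menshov inequality, with (9) in place of orthogonality.

**LEMMA 4.** *Let $\bar q_i$ be the maximum of $q_i(y)$ over all search points $y$ of the stage. Then $\sum_i\bar q_i\le6\kappa^2f_0$.*

Thus one matrix of small trace dominates the Hessian in all curvature steps, which limits their number.

**LEMMA 5.** *There are at most $N$ curvature steps, and the final matrix $B$ satisfies $\log\det(r^2B)\le N/2$.*

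Next, we bound the number of cuts.

**LEMMA 6.** *If $x^*\in S$ in every iteration, then there are at most $12N$ cuts.*

Together these lemmas give the guarantee for a stage.

**THEOREM 2.** *Algorithm 1 makes $O(N\log(Nz/\delta))$ black-box queries. It returns $x\in G$ with $f(x)\le f_0$ such that*

$$f(x)\le(1-\delta)f_0\qquad\text{or}\qquad f(x)<f^*+\delta f_0.\tag{10}$$

## 5. THE MATCHING UPPER BOUND

### 5.1 Pathwise Warm Starts

On separable data, $f^*$ can be as small as about $e^{-z}$, so simply repeating the stage could take order $z$ stages. We instead follow a path of increasing radii, as in [7, Section 6.2], and rescale the solution along with the radius.

**LEMMA 7.** *If $x\in G$ and $f(x)\le2\min_Gf$, then $f(2x)\le8m^4\min_{2G}f$.*

Let Solve$(G,x,\delta)$ run Algorithm 1 repeatedly, each time from the previous output, until a stage fails to multiply the loss by $1-\delta$ or less. It returns the last output.

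**Algorithm 2** The Complete Method

**Input:** $G$, $z\ge1$, $\varepsilon\in(0,1]$

1. Set $j_*=\lceil\log_2z\rceil$ and $G_j=2^{j-j_*}G$. Choose any $x\in G_0$, and replace it by Solve$(G_0,x,1/4)$.
2. For $j=1,\dots,j_*$, replace $x$ by Solve$(G_j,2x,1/4)$.
3. Set $\delta=1/4$. While $2\delta>\varepsilon$, halve $\delta$ and replace $x$ by Solve$(G,x,\delta)$.
4. Return $x$.

### 5.2 The Number of Queries

**THEOREM 3.** *Let $\|a_i\|\le1$, $p\in[1,2]$, $z\ge1$ and $0<\varepsilon\le1$. Algorithm 2 returns $x\in G$ with $f(x)\le(1+\varepsilon)f^*$ after*

$$O\big((z^2/\varepsilon)^{p/(2p+2)}\log^5(4mnz/\varepsilon)\big)$$

*black-box queries.*

**COROLLARY 1.** *Given $\gamma>0$ such that the ℓ_p-margin is at least $\gamma$, one can find $x$ with $\|x\|_p\le1$ and $\min_i\langle a_i,x\rangle\ge\gamma/2$ using $\tilde O(\gamma^{-p/(p+1)})$ black-box queries.*

Both bounds match Theorem 1 up to logarithmic factors. For the ℓ₁-ball with normalized samples, the additive rate $z^2/N^2$ of [7] can therefore be improved to the relative rate $\tilde O(z^2/N^4)$ once the latter is at most one, and the exponent 4 cannot be raised. In the worst case, direct access to $A$ and randomization together save only logarithmic factors.

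## 6. CONCLUSION

In this paper, we determine the query complexity of ball-constrained logistic regression with normalized samples, up to logarithmic factors. At ℓ₁-margin γ, about γ^{-1/2} queries are necessary for randomized matrix-vector methods and sufficient for a deterministic black-box method. The lower bound compares two Gaussian matrices whose widths differ by one. The upper bound uses a dyadic line search to keep the sample weights nearly fixed.

Our method stores its cuts and computes centroids, so an iteration costs far more than an iteration of Lassplore. We do not know whether the same query bound can be reached with iterations of comparable cost. Our upper bound also does not cover samples that are bounded only in the ℓ_∞-norm.

## 7. REFERENCES

[1] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

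[2] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.

[3] Z. Ji, N. Srebro, and M. Telgarsky. Fast margin maximization via dual acceleration. In *International Conference on Machine Learning*, 2021.

[4] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv preprint, 2026.

[5] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. In *Conference on Learning Theory*, 2025.

[6] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149:1–45, 2015.

[7] J. Liu, J. Chen, and J. Ye. Large-scale sparse logistic regression. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 2009.

[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

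[9] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[10] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth ℓ_p/ℓ_q nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[11] Y. Ouyang. An O(1/T³) algorithm for minimizing convex quadratic functions over the L₁ ball. arXiv:2609.10314, 2026.

[12] Y. Ouyang and T. Squires. Some worst-case datasets of deterministic first-order methods for solving binary logistic regression. arXiv:1908.04091, 2019.

[13] N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM Journal on Optimization*, 22(2):728–737, 2012.

[14] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. In *International Colloquium on Automata, Languages, and Programming*, 2019.

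[15] R. Zhang, J. Wu, L. Lin, and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv preprint, 2025.

## APPENDIX

**Proof of Lemma 1:** We have $|\varphi'(t)|=1/(1+e^t)$. The inequality $u/(1+u)\le\log(1+u)$ gives $|\varphi'|\le\varphi$. Also $\varphi''=|\varphi'|(1-|\varphi'|)\le|\varphi'|$, so $\log|\varphi'|$ is 1-Lipschitz. These facts and $\|a_i\|\le1$ prove (a).

The quantity $\varphi(s)-\varphi(t)-\varphi'(t)(s-t)$ is the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$ between the Bernoulli laws with means $|\varphi'(t)|$ and $|\varphi'(s)|$. The inequality $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ then proves (b).

Finally, $\varphi$ is the tail integral of the log-concave function $|\varphi'|$, so it is log-concave. Since $\psi'=|\varphi'|/\varphi$ and $\psi'(0)=1/(2\log2)$, (c) follows. □

**Proof of Lemma 2:** Fix the random seed of the method, and let it make one last query $Wx$. The event (4) is then determined by the transcript. By linearity, we may assume that each query is a unit vector orthogonal to the earlier queries on the same side.

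At any time, let $U\subset\mathbb R^n$ be the span of the right queries, and let $P\subset\mathbb R^{n-1}$ be the span of the left queries. Let $E\subset\mathbb R^n$ be spanned by $e_1$, $U$, and the answers to the left queries. We always have $\dim E\le n/100+2\le n/2$.

For $d\in\{n-1,n\}$ we define a simulated oracle. It holds an $(n-1)\times d$ standard Gaussian matrix $\widetilde W$ and a linear isometry $\Phi:E\to\mathbb R^d$ with $\Phi e_1=e_1$.

- On a right query $w$, it extends $\Phi$ isometrically to the span of $E$ and $w$ by a fixed rule, and answers $\widetilde W\Phi w$.
- On a left query $y$, it writes $\widetilde W^Ty=\Phi b+\zeta$ with $b\in E$ and $\zeta\perp\Phi E$. It draws a uniform unit vector $\omega\in E^\perp$, answers $b+\|\zeta\|\omega$, and sets $\Phi\omega=\zeta/\|\zeta\|$.

Thus $\Phi$ maps the answer to each left query $y$ to $\widetilde W^Ty$. Each query reveals linear functions of $\widetilde W$ that are chosen from the past. By induction, given the past, the block of $\widetilde W$ on $P^\perp\times(\Phi U)^\perp$ is standard Gaussian. The answers therefore have the following conditional laws.

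- The answer to a right query $w$ is standard Gaussian on $P^\perp$. Its inner product with an earlier left query $y$ equals the inner product of $w$ with the answer to $y$.
- The answer to a left query has its component in $U$ determined by the transcript in the same way. It is standard Gaussian on $E\cap U^\perp$. Independently, its component in $E^\perp$ has a uniform direction and a squared length distributed as $\chi^2_{d-\dim E}$.

For $d=n$ these are the conditional laws of the true oracle for $W$. For $d=n-1$ the only change is one degree of freedom in each left query.

The divergence $\mathrm{KL}(\chi^2_j\|\chi^2_{j-1})$ is a Bregman divergence of $\log\Gamma$ between $j/2$ and $(j-1)/2$. As $(\log\Gamma)''(t)\le1/(t-1)$ for $t>1$, it is at most $1/(4(j-3))$. This is at most $1/n$ when $j\ge n/2$ and $n\ge12$. By the chain rule, the two transcripts have divergence at most $1/100$. By Pinsker's inequality, their total variation distance is below $0.08$.

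Now take $d=n-1$, so that $\widetilde W$ is square. Let $\nu$ be a unit normal, with a random sign, to all of its columns except the first. This vector is uniform on the sphere, so it satisfies the first inequality in (4) with probability $1-o(1)$. Its inner product $g$ with the first column is standard Gaussian, so $|g|\ge1/10$ with probability at least $0.92$. Moreover,

$$\langle\nu,\widetilde W\Phi x\rangle=g\,\langle e_1,\Phi x\rangle=g\,x_1.$$

After a possible change of the sign of $\nu$, the simulated transcript satisfies (4) with probability at least $0.92-o(1)$. The true transcript satisfies it with probability at least $0.84-o(1)$. □

**Proof of Theorem 1:** Use the data (3). One product with $A$ or $A^T$ costs one product with $W$ or $W^T$, so Lemma 2 applies.

Let $u$ be the unit null vector of $W$ with $u_1\ge0$. Call $W$ *good* if $\max_i\|g_i\|\le2\sqrt n$ and $u_1\ge1/(10\sqrt n)$. The first condition fails with probability at most $ne^{-n/2}$. The second fails with probability at most $0.08$, because a coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$.

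For good $W$, all samples have norm at most one, and $\langle a_i^\pm,u\rangle\ge\eta/(30n)$. Since $\|u\|_p\le n^{1/p-1/2}$, the ℓ_p-margin is at least

$$\gamma_0=\frac{\eta}{30\,n^{1/2+1/p}}.\tag{11}$$

For large $n$, the probability that $W$ is good and (4) holds is at least $0.7$. Hence, for each $\eta$, there is a fixed good $W$ on which (4) holds with probability at least $0.7$ over the seed. It remains to show that (4) implies failure.

(i) Take $\eta=1/(10\sqrt n)$, so that (11) is the stated margin. If $x$ separates the data, then $|\langle g_i,x\rangle|<\eta x_1$ for all $i$. This gives $\|Wx\|<x_1/10$, which contradicts (4).

(ii) Take $\eta=\sqrt\varepsilon/(30\sqrt{n\log n})$. We have $\varphi(t)=\log2-t/2+\log\cosh(t/2)$. For $|\beta|\le1$, the convex conjugate of $\log\cosh$ at $\beta$ is

$$\tfrac12(1+\beta)\log(1+\beta)+\tfrac12(1-\beta)\log(1-\beta)\le\beta^2.$$

Thus $\log\cosh t\ge\beta t-\beta^2$. Applying this with $\beta$ and with $-\beta$, we get

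$$\tfrac12\big[\varphi(s+t)+\varphi(s-t)\big]\ge\log2-\frac s2+\frac{\beta t}2-\beta^2.\tag{12}$$

Set $s=\eta x_1/(3\sqrt n)$, $t_i=\langle g_i,x\rangle/(3\sqrt n)$ and $\beta_i=10\eta(n-1)\nu_i$. By (4), $|\beta_i|\le\sqrt\varepsilon\le1$ and $\frac1{n-1}\sum_i\beta_it_i\ge s$. Averaging (12) over $i$ gives

$$f(x)\ge\log2-100\eta^2(n-1)\ge\log 2-\frac{\varepsilon}{9\log n}\ge(1-\varepsilon/4)\log2.$$

On the other hand, the assumption on $z$ says that $z\gamma_0\ge3\varepsilon$. By Lemma 1(c), the minimum on the ball is at most $\varphi(3\varepsilon)\le e^{-2\varepsilon}\log2$. The claim follows from $(1+\varepsilon)e^{-2\varepsilon}\le e^{-\varepsilon}\le1-\varepsilon/2$. □

**Proof of Lemma 3:** By induction, the iterates lie in $G$ and their losses decrease. The Euclidean diameter of $G$ is at most $2z$.

For (8), put $d=\bar v-x_k$ and $F(\alpha)=D(x_k,x_k+\alpha d)+\alpha\Delta$. Then $F(0)=0$, $F(1/N)\ge\theta$, and

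$$F'(\alpha)=\alpha\,d^T\nabla^2f(x_k+\alpha d)\,d+\Delta>0.$$

If $F(1/N)\le2\theta$, take $\alpha=1/N$. Otherwise, note that wherever $F\le2\theta$, Lemma 1 gives

$$\sum_iq_i(x_k+\alpha d)\le2f_0+4\theta\le\tfrac52f_0,$$

and hence $F'\le6z^2f_0$. The acceptable values of $\alpha$ thus form an interval of length at least $\delta/(6Nz^2)$, which bisection finds.

For (9), put $F(\tau)=f(x^++\tau(x_{k'}-x^+))$ for $\tau\in[0,1]$. If $F'(0)\ge-\theta$, take $x_k=x^+$. Otherwise $F'$ vanishes somewhere in $(0,1)$, because $F(1)>F(0)$. By convexity $F\le f_0$, so Lemma 1(a) gives $F''\le4z^2f_0$. The set where $-\theta\le F'\le0$ is therefore an interval of length at least $\delta/(4Nz^2)$. Every $\tau$ in it has $F(\tau)\le F(0)$ and $(1-\tau)F'(\tau)\ge-\theta$, which is (9). □

**Proof of Lemma 4:** From (9),

$$D(x_{k'},x_k)\le f(x_{k'})-f(x_k)+\theta.$$

For $k\le4N$, the difference $k-k'$ takes at most $\kappa$ values. For each value, the intervals $(k',k]$ are disjoint, so the corresponding decreases of the loss sum to at most $f_0$. Therefore

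$$\sum_kD(x_{k'},x_k)\le\kappa f_0+4N\theta\le(\kappa+1)f_0.\tag{13}$$

Form a tree with root $x_0$. The parent of $x_k$ is $x_{k'}$, and the parent of a search point is the iterate from which it was computed. Passing from $k$ to $k'$ clears one binary digit, so the depth is at most $\kappa+1$. By (8), the divergences on the edges to the search points sum to at most $20N\cdot2\theta\le10f_0$.

For a search point $y$, write $\sqrt{q_i(y)}$ as $\sqrt{q_i(x_0)}$ plus the increments along its path from the root. The Cauchy–Schwarz inequality gives

$$\bar q_i\le(\kappa+2)\Big[q_i(x_0)+\sum_{\text{edges }(w,w')}\big(\sqrt{q_i(w)}-\sqrt{q_i(w')}\big)^2\Big],$$

where the sum runs over all edges of the tree. Summing over $i$, and using Lemma 1 and (13), we obtain $\sum_i\bar q_i\le(\kappa+2)(\kappa+12)f_0$. This is at most $6\kappa^2f_0$, since $\kappa\ge4$. □

**Proof of Lemma 5:** Consider a curvature step, and put $d=x^+-y=\alpha(u-\bar v)$. Since $u\in G$ and the $B$-projection is nonexpansive, $\|u-\bar v\|_B\le\|u-v\|_B<1$. Hence $\|d\|_B\le1/N$ and $\|d\|\le r/N\le1$.

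From $u\in S$, $\alpha\le1/2$ and (8),

$$f_y(x^+)\le f(x_k)-(1-\alpha)D(x_k,y)-\alpha\Delta\le f(x_k)-\theta/2.$$

The test in Step 6 then gives $\langle s,d\rangle\ge D(x^+,y)>\theta/4$. In particular, $\xi$ is well defined.

Let $\bar H$ be the average Hessian on the segment from $y$ to $x^+$, so that $s=\bar Hd$. The Cauchy–Schwarz inequality gives $ss^T\preceq\langle s,d\rangle\bar H$. With Lemma 1(a), we get

$$\xi\xi^T\preceq\frac{4\bar H}{N^2\theta}\preceq M:=\frac{4e}{N\Delta}\sum_i\bar q_ia_ia_i^T.\tag{14}$$

The matrix $M$ is the same for all curvature steps. By Lemma 4, $\operatorname{tr}M\le66\kappa^2/(N\delta)$, so $r^2\operatorname{tr}M\le N/3$.

Let $\xi_1,\dots,\xi_J$ be the update vectors, and let $Y=\log\det(r^2B)$ for the final $B$. In each curvature step $\langle\xi,d\rangle=1/N\ge\|d\|_B$, so $\|\xi\|_{B^{-1}}\ge1$ and the determinant at least doubles. Thus $J\log2\le Y$.

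Use an orthonormal eigenbasis of $M$, with eigenvalues $\mu_l$, and put $b_l=\sum_j\xi_{j,l}^2$. By (14), $b_l=0$ whenever $\mu_l=0$, and $\sum_{\mu_l>0}b_l/\mu_l\le J$. Then

$$Y\le\sum_l\log(1+r^2b_l)\le r\sum_l\sqrt{b_l}\le r\sqrt{J\operatorname{tr}M}\le\sqrt{\frac{NY}{3\log2}},$$

where the first inequality is Hadamard's, the second uses $\log(1+t^2)\le t$, and the third is Cauchy–Schwarz. Hence $Y\le N/(3\log2)\le N/2$, and $J\le N$. □

**Proof of Lemma 6:** Let $C$ be the number of cuts, and let $K$ and $B$ take their final values. Every cut passes through the current centroid, so Grünbaum's inequality gives $\pi(K)\le(1-1/e)^C$.

Let $Q$ be the Gaussian law with mean $x^*$ and covariance $(\sigma/r)^2B^{-1}$. Consider a cut made with the matrix $B_t\preceq B$, and put $\nu=B_t(u-v)$. Since $u$ is the $B_t$-projection of $v$ onto $S$, and $x^*\in S$, we have

$$\langle\nu,x^*-v\rangle\ge\|u-v\|_{B_t}^2\ge\|u-v\|_{B_t}=\|\nu\|_{B_t^{-1}}\ge\|\nu\|_{B^{-1}}.$$

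The cut therefore removes $Q$-probability at most $\exp(-r^2/(2\sigma^2))=1/(40N)$. There are at most $20N$ cuts, so $Q(K)\ge1/2$. The data-processing inequality gives

$$\mathrm{KL}(Q\|\pi)\ge Q(K)\log\frac1{\pi(K)}-\log2\ge\frac C5-1.\tag{15}$$

We now bound this divergence from above. First,

$$\int e^{-H(t)}dt\le\sqrt{2\pi}+2e^{-h^2/2}/h\le\sqrt{2\pi}\,(1+1/n).$$

By the definition of $H$, for every $b\in\mathbb R^n$ the density of $\pi$ is thus at least $\exp(-1-h\|b\|_1/\sigma)$ times the density of $\mathcal N(b,\sigma^2I)$.

Let $b$ keep the coordinates of $x^*$ that exceed $\sigma$ in absolute value, and set its other coordinates to zero. Since $1\le p\le2$, both $\|b\|_1/\sigma$ and $\|x^*-b\|^2/\sigma^2$ are at most $(z/\sigma)^p$. The formula for the divergence between two Gaussians, together with $r^2B\succeq I$, gives

$$\mathrm{KL}(Q\|\pi)\le1+\frac{h\|b\|_1}\sigma+\frac{\|x^*-b\|^2}{2\sigma^2}+\frac12\log\det(r^2B)\le1+N+\frac N4,$$

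where the last inequality follows from (6) and Lemma 5. With (15) and $N\ge2$, we obtain $C\le10+25N/4\le12N$. □

**Proof of Theorem 2:** The query bound follows from Lemma 3. Suppose that the output $x$ has $f(x)\ge f^*+\Delta$. In every iteration we then have $f_y(x^*)\le f^*\le f(x_k)-\Delta$, so $x^*\in S$ and Step 3 does not return.

By Lemmas 5 and 6, at most $13N$ iterations are cuts or curvature steps. The algorithm thus completes $4N$ descent steps within its $20N$ iterations. Each lowers the loss by at least $\theta/4$, so $f(x)\le f_0-\Delta$. □

**Proof of Lemma 7:** By Lemma 1(c), $\psi'(2t)\le\frac32\psi'(t)$ for all $t$. For $t\le0$ this follows from convexity, and for $t\ge0$ from $2/3<\psi'\le1$. Integrating, we get

$$\psi(2s)-\psi(2t)\le3\big(\psi(s)-\psi(t)\big)\qquad\text{for }s\ge t.\tag{16}$$

Write $t(w)=\min_i\langle a_i,w\rangle$, so that $\varphi(t(w))/m\le f(w)\le\varphi(t(w))$. Let $u\in G$ be such that $2u$ minimizes $f$ on $2G$. Then

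$$\varphi(t(x))\le mf(x)\le2mf(u)\le2m\,\varphi(t(u)).$$

If $t(u)\ge t(x)$, then (16) gives $\varphi(2t(x))\le(2m)^3\varphi(2t(u))$. If $t(u)<t(x)$, the same inequality holds because $\varphi$ is decreasing. Hence $f(2x)\le8m^3\varphi(2t(u))\le8m^4f(2u)$. □

**Proof of Theorem 3:** Each $G_j$ lies in the ℓ_p-ball of radius $z$, so Theorem 2 applies to it. Consider a call of Solve, and let $f^*$ denote the minimum on its set.

The last stage of the call has $f(x)>(1-\delta)f_0$. By (10), $f(x)<f^*+\delta f(x)/(1-\delta)$. Since $\delta\le1/4$,

$$f(x)\le\frac{1-\delta}{1-2\delta}f^*\le(1+2\delta)f^*.\tag{17}$$

This proves the accuracy claim. A call that starts from loss $Rf^*$ runs at most $1+\delta^{-1}\log R$ stages. We bound $R$ in each step of Algorithm 2.

- In Step 1 all margins lie in $[-1,1]$, so $R\le e^2$ by Lemma 1(c).
- In Step 2, (17) and Lemma 7 give $R\le8m^4$.
- In Step 3, (17) for the previous call gives $R\le1+4\delta$, so each call runs at most five stages.

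Put $\Lambda=\log(4mnz/\varepsilon)$. There are $O(\Lambda^2)$ stages in total, and each has $\delta\ge\varepsilon/4$. By (7) and Theorem 2, each makes $O\big((z^2/\varepsilon)^{p/(2p+2)}\Lambda^3\big)$ queries. □

**Proof of Corollary 1:** Apply Theorem 3 to the ℓ_p-ball of radius $z=2\log(4m)/\gamma$, with $\varepsilon=1$. We have $f^*\le e^{-z\gamma}=1/(16m^2)$. Every margin $t=\langle a_i,x\rangle$ of the output therefore satisfies $\varphi(t)\le1/(8m)$. This forces $t>0$, and then $\varphi(t)\ge e^{-t}/2$ gives $t\ge\log4m=z\gamma/2$. The vector $x/z$ has the required properties. □
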